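# Near-optimal Running Time for Learning the Adversarial Bayes Classifier

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an algorithm that learns a binary classifier whose adversarial risk, under Euclidean perturbations of radius $r$, is within $\epsilon$ of the best risk of any classifier. The labels are arbitrary, and the inputs in $\mathbb R^d$ are Gaussian or have a bounded density relative to the Gaussian. The running time is $d^{\tilde O(1/(r^2\epsilon))}$ plus a term independent of $d$. Since $d^{\Omega(1/(r^2\epsilon))}$ examples are necessary, as we also show, the computational and statistical exponents agree up to logarithmic factors. The exponent is linear in $1/\epsilon$, whereas without an adversary, statistical query algorithms need a quadratic exponent even to compete with halfspaces. The algorithm solves a vertex cover problem on Gaussian space. It estimates the exponentially small probabilities that arise there by fitting low-degree polynomials at the midpoints of conflicting inputs.

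## 1 Introduction

We study binary classification when an adversary may perturb the test input. The learner receives independent examples $(X,Y)$ from an unknown distribution $P$ on $\mathbb R^d\times\{-1,+1\}$, where $d\ge2$. Let $\gamma$ be the standard Gaussian measure. Our only assumption is that, for a known $B\ge1$,
$$P\{X\in E\}\le B\gamma(E)\quad\text{for every Borel set }E. \tag{1}$$
The case $B=1$ means that $X\sim\gamma$. For a Borel classifier $f:\mathbb R^d\to\{-1,+1\}$, the adversarial risk and its optimal value are
$$R_r(f)\doteq P\{f(x)\ne Y\text{ for some }x\text{ with }|x-X|\le r\},\qquad R_r^*\doteq\inf_fR_r(f).$$
Here $|\cdot|$ is the Euclidean norm, and the infimum ranges over all Borel classifiers. The goal is to compute an efficiently evaluable $f$ with $R_r(f)\le R_r^*+\epsilon$.

The adversarial Bayes risk $R_r^*$ has an optimal transport description (Bhagoji et al., 2019; Pydi and Jog, 2020), and its empirical version is a bipartite vertex cover problem (Yang et al., 2020). Nonparametric guarantees are given by Jog (2020), whose sample sizes are exponential in $d$, and by Zhang et al. (2026). In high dimension, robust learning can be statistically easy and computationally hard (Bubeck et al., 2019). This raises two questions for model (1). What power of $d$ is needed in the running time? Is it larger than the power needed in the sample size?

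The closest efficient algorithms build on polynomial regression (Kalai et al., 2008). Lange and Vasilyan (2025) compete with halfspaces in time $d^{\tilde O(1/\epsilon^2)}$ under subgaussian isotropic log-concave inputs. Their classifier can be attacked on an $O(r+\epsilon)$ fraction of the inputs. For Gaussian inputs, Lange et al. (2026) compete with general robust classifiers in time $d^{\tilde O(K^2/\epsilon^2+K^4r^2/\epsilon^4)}$, where $K$ measures the size of the competitor's boundary. Both works control classification error and boundary volume separately, and bound the adversarial risk by their sum.

These exponents are at least quadratic in $1/\epsilon$. The same holds without an adversary (Pesenti et al., 2026), where $d^{\Omega(1/\epsilon^2)}$ is a statistical query lower bound already for halfspaces (Diakonikolas et al., 2021).

We answer both questions up to logarithmic factors in the exponent. For fixed $B$, Theorem 1 reaches risk $R_r^*+\epsilon$ in time
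$$d^{\,O(\ln^2(1/\epsilon)/(r^2\epsilon))}+\exp(\mathrm{poly}(1/\epsilon)).$$
Theorem 2 shows that even a learner with unlimited time needs $d^{\Omega(1/(r^2\epsilon))}$ examples.

The main idea concerns products of smoothed functions. Gaussian noise of variance about $r\delta$ distinguishes sets at distance $2r$ from sets at distance $2(r+\delta)$. It does so through probabilities of order $e^{-r/\delta}$, and directly truncating a Hermite expansion to this accuracy takes degree about $1/\delta^2$. However, the product of two smoothed functions is itself a smoothing, namely of a density of midpoints (Lemma 3). After a small set is discarded, this density exceeds its own mean by only a polynomial factor, however small the mean is (Theorem 5). Degree $\tilde O(1/(r\delta))$ therefore gives small *relative* error. Taking $\delta$ of order $\epsilon r$ yields the stated exponent.

Several other ingredients have known origins. The link between heat flow and distances of sets is classical (Davies, 1992; Hino and Ramírez, 2003). Our outer loop is the switching subgradient method of Polyak (1967), used in the spirit of matching algorithms that boost a weak oracle (Ahn and Guha, 2013). The trimming step resembles the extraction of almost regular subgraphs (Erdős and Simonovits, 1970). Daniely (2015) combined localization with polynomial regression for halfspaces. Our final vote is randomized smoothing (Cohen et al., 2019), with its noise fixed in advance as in Lange and Vasilyan (2025).

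## 2 The Proposed Algorithm

We write $\|\cdot\|_p$ for the norm of $L^p(\gamma)$ and $\Phi$ for the standard normal distribution function. The symbols $G,G',G_1,\dots$ denote independent standard Gaussian vectors. For $\varrho\in(0,1)$, the noise operator is
$$T_\varrho f(x)\doteq\mathbb Ef\big(\varrho x+\sqrt{1-\varrho^2}\,G\big).$$
It is self-adjoint and preserves integrals. It also satisfies $T_\varrho H_\alpha=\varrho^{|\alpha|}H_\alpha$ for the orthonormal Hermite polynomial $H_\alpha$ of degree $|\alpha|$ (O'Donnell, 2014, Chapter 11).

For a noise level $\sigma\in(0,1)$ chosen below, put $\rho\doteq\sqrt{1-\sigma^2}$, $s\doteq\sigma/\sqrt2$ and $c\doteq\sqrt{1-s^2}$. Define
$$N\doteq T_\rho,\qquad (f\star g)(u)\doteq\mathbb E\big[f(cu+sG)\,g(cu-sG)\big].$$
Note that $N^2=T_{\rho^2}$ and $f\star g=g\star f$.

A *pair* $A=(A_+,A_-)$ consists of two Borel subsets of $\mathbb R^d$. Inclusion of pairs is componentwise, and $\gamma(A\setminus A')\doteq\sum_y\gamma(A_y\setminus A'_y)$. Let $\operatorname{dist}(A)$ be the distance between $A_+$ and $A_-$, which is infinite if either is empty. The *error* and the *overlap* of a pair are
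$$\operatorname{err}(A)\doteq P\{X\notin A_Y\},\qquad \omega(A)\doteq\int N1_{A_+}\cdot N1_{A_-}\,d\gamma=\int_{A_+}N^2 1_{A_-}\,d\gamma .$$
Thus $\omega(A)$ is the probability that two $\rho^2$-correlated standard Gaussian vectors fall in $A_+$ and $A_-$, respectively.

### 2.1 Midpoint Polynomial Fitting (MPF)

The inputs are $B$, a radius $r\in(0,1]$, a slack $\delta\in(0,r]$, and an accuracy $\epsilon$ such that $1/\epsilon\ge2$ is an integer. Set
$$\begin{aligned}
&b\doteq\frac{Br}{\epsilon\delta}, && t\doteq4\sqrt{(r/\delta)\ln b}, && \sigma\doteq r/t, && \theta\doteq e^{-4-t^2/2}/t,\\
&\kappa\doteq(\epsilon\theta/B)^2, && Q\doteq\lceil\log_2(1/\kappa)\rceil, && D\doteq BQ/\epsilon, && \xi\doteq\frac{\epsilon^3}{16B},\\
&\eta\doteq\Big(\frac{\xi}{120BD}\Big)^2, && \Lambda\doteq\frac{36B^2D^2}{\xi}, && \zeta\doteq\frac{\kappa\xi}{16B}, && k\doteq\Big\lceil\frac4{\sigma^2}\ln\frac{8B}{\xi\eta^3}\Big\rceil .
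\end{aligned}\tag{2}$$
Then $b\ge2$ and $t>3$. The quantities $t$, $Q$, $D$, $1/\xi$, $1/\eta$ and $\Lambda$ are at most $\mathrm{poly}(b)$, and $k=O(\ln^2(b)/(r\delta))$.

Sets and functions are stored as deterministic programs. The instruction "$\varphi\approx Nf$" draws fresh $G_1,\dots,G_M$, stores them, and defines
$$\varphi(x)\doteq\frac1M\sum_{i=1}^Mf(\rho x+\sigma G_i).$$
Estimates of $N^2f$ and $f\star g$ are formed in the same way. Estimates of $\omega(A)$ and $\operatorname{err}(A)$ are frequencies over $M$ simulated Gaussian pairs and $M$ fresh examples, respectively. The number $M$ is specified in Section 3.2 and does not depend on $d$.

MPF searches for a pair with small error and overlap $O(\kappa)$. Its first subroutine removes points that carry too much of the overlap.

**Algorithm 1: TRIM$(A)$**

1. $S\approx\omega(A)$.
2. While $S>2\kappa$:
   - Compute $\varphi_y\approx N^21_{A_{-y}}$ for both labels $y$.
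   - Set $A_y\leftarrow A_y\cap\{\varphi_y\le DS\}$ for both $y$, and then compute $S'\approx\omega(A)$.
   - If $S'\ge S/2$, return $(A,S')$, marked *regular*. Otherwise set $S\leftarrow S'$.
3. Return $A$, marked *light*.

The second subroutine estimates how strongly each point of $A_y$ conflicts with the data of the opposite label.

**Algorithm 2: LOAD$(A,S,y)$**

1. $\hat F\approx1_{A_+}\star1_{A_-}$ and $E\doteq\{\hat F\le S/\eta^3\}$.
2. Draw $M\binom{d+k}{k}$ fresh examples $(X',Y)$. For each, generate $Z=\rho X'+\sigma G$, $X=\rho Z+\sigma G'$ and $U=(X+X')/(2c)$.
3. Set $q\doteq\sum_{|\alpha|\le k}q_\alpha H_\alpha$, where $q_\alpha$ is the sample mean of
$$1\{Y=-y,\ X'\in A_{-y},\ X\in A_y,\ U\in E\}\,H_\alpha(Z).$$
4. $\hat a\approx N1_{A_y}$. Let $\hat v$ be $q/\hat a$ clipped to $[0,B]$, with $\hat v=0$ where $\hat a=0$.
5. $\varphi\approx N\hat v$. Return $\hat L_y\doteq\min\{\Lambda,\ 1_{A_y}\varphi/S\}$.

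The main algorithm maintains functions $u_\pm:\mathbb R^d\to[0,1]$. The value $u_y(x)$ is the extent to which it gives up on the example $(x,y)$.

**Algorithm 3: MPF**

1. From now on, replace each requested example, with probability $2\epsilon$, by a Gaussian input with an independent uniform label. Set $u_+=u_-=0$.
2. Repeat $\lfloor16\Lambda^2/\epsilon^6\rfloor+1$ times:
   - For $j=1,\dots,1/\epsilon$, run TRIM on $A^j\doteq\big(\{u_+<j\epsilon\},\ \{u_-<1-(j+1)\epsilon\}\big)$.
   - If some call returns a regular $(A,S)$, pick one and set $\Delta_y\doteq\mathrm{LOAD}(A,S,y)$ for both $y$. Otherwise record all the returned light pairs and set $\Delta_+=\Delta_-=-1$.
   - Replace $u$ by $u+\frac{\epsilon^3}{4\Lambda^2}\Delta$, clipped to $[0,1]$.
3. Let $A$ be the recorded pair with the smallest estimated error, or the empty pair if none was recorded.
4. Compute $\hat a_y\approx N1_{A_y}$ for both $y$. Let $g=+1$ where $\hat a_+\ge\hat a_-$, and $g=-1$ elsewhere.
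5. Draw and store $G_1,\dots,G_{M'}$, with $M'$ as in Section 3.3.2. Return $\hat f$, where $\hat f(x)$ is the majority of the votes $g(\rho x+\sigma G_i)$.

### 2.2 Theoretical Guarantees of MPF

Running time counts real arithmetic operations, comparisons and random draws.

**Theorem 1.** *Suppose that (1) holds. With probability at least $1-\epsilon$, MPF returns a deterministic classifier $\hat f$ with*
$$R_r(\hat f)\le R^*_{r+\delta}+16\epsilon\le R_r^*+6B\delta/r+16\epsilon. \tag{3}$$
*It uses $d^{O(k)}$ examples, where $k=O(\ln^2(b)/(r\delta))$. Its running time, and the time to evaluate $\hat f$ at a point, are at most $d^{O(k)}+\exp(\mathrm{poly}(b))$.*

*In particular, the choice $\delta=\epsilon r/B$ gives $R_r(\hat f)\le R_r^*+22\epsilon$ in time*
$$d^{\,O(B\ln^2(B/\epsilon)/(r^2\epsilon))}+\exp(\mathrm{poly}(B/\epsilon)).$$

**Proof.** See Section 3.3. ∎

The next result shows that the exponent cannot be improved by more than its logarithmic factor when $B=1$.

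**Theorem 2.** *There is an absolute constant $c_0>0$ such that the following holds for all $r,\epsilon\in(0,c_0]$ and $d\ge(r^2\epsilon)^{-2}$. If a learner uses $n$ examples and satisfies $\mathbb ER_r(\hat f)\le R_r^*+\epsilon$ for every $P$ with $X\sim\gamma$, then $n\ge d^{\,c_0/(r^2\epsilon)}$.*

**Proof.** See Section 4. ∎

### 2.3 Discussion of MPF and Its Guarantees

With $\delta=\epsilon r/B$, Theorem 1 bounds the expected excess risk by $23\epsilon$, so the two theorems concern the same task. For Gaussian inputs, small fixed $r$ and $\epsilon$, and large $d$, the optimal time and the optimal sample size are both $d^{\tilde\Theta(1/(r^2\epsilon))}$.

The first inequality in (3) is a tolerant guarantee in the sense of Ashtiani et al. (2023). It gives a smaller exponent against competitors whose risk grows slowly with the radius. For example, if $X\sim\gamma$, every halfspace $f$ satisfies $R_{r+\delta}(f)\le R_r(f)+\delta$. Taking $\delta=\epsilon\le r$, MPF comes within $17\epsilon$ of the best adversarial risk of a halfspace, with exponent $\tilde O(1/(r\epsilon))$. This is the familiar $\tilde O(1/\epsilon^2)$ at $r=\epsilon$, and it falls to $\tilde O(1/\epsilon)$ at constant radius.

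The dimension-free term in the running time comes from nesting the stored averages, and it makes MPF impractical as stated. Terms of this form also occur in proper agnostic learning under Gaussian inputs (Tikhonov and Vasilyan, 2026).

## 3 Analysis of MPF

Section 3.1 relates the overlap of a pair to its distance. Section 3.2 uses this relation to analyze the two subroutines, and Section 3.3 proves Theorem 1.

### 3.1 Distance, Overlap and Midpoints

Let $Z\sim\gamma$ be independent of $G$ and $G'$, and define the *reference variables*
$$X=\rho Z+\sigma G,\qquad X'=\rho Z+\sigma G',\qquad U=\frac{X+X'}{2c},\qquad V=\frac{G-G'}{\sqrt2}. \tag{4}$$
All of them are standard Gaussian. Moreover, $X=cU+sV$ and $X'=cU-sV$, and $V$ is independent of $(U,Z)$. The vectors $U$ and $Z$ have correlation $\lambda\doteq\rho/c$. Since $\lambda^2=(1-\sigma^2)/(1-\sigma^2/2)\le1-\sigma^2/2$, we have $\lambda\le e^{-\sigma^2/4}$.

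**Lemma 3.** *For bounded Borel functions $f$ and $g$, it holds that $Nf\cdot Ng=T_\lambda(f\star g)$. In particular, $\omega(A)=\int1_{A_+}\star1_{A_-}\,d\gamma$.*

**Proof.** Conditional independence gives $\mathbb E[f(X)g(X')\mid Z]=Nf(Z)\,Ng(Z)$. Integrating over $V$ first shows that the same quantity equals $\mathbb E[(f\star g)(U)\mid Z]$. ∎

The cost of separating a pair to distance $\ell>0$ is
$$\operatorname{cut}_\ell(A)\doteq\inf\{\gamma(A\setminus A'):A'\subseteq A,\ \operatorname{dist}(A')\ge\ell\}.$$
We need the following form of the duality between vertex covers and matchings.

**Lemma 4.** *Let $0<m<\operatorname{cut}_\ell(A)$ and $\ell'>\ell$. There is a measure $\pi$ of mass $m$ on $\{(x,x')\in A_+\times A_-:|x-x'|\le\ell'\}$ whose two marginals are at most $\gamma$.*

**Proof.** Discard the parts of $A_\pm$ outside a ball so large that their total measure is below $\operatorname{cut}_\ell(A)-m$. Partition the rest of each set into finitely many Borel cells of diameter at most $(\ell'-\ell)/2$, and weight each cell by its Gaussian measure. Join a positive and a negative cell if their distance is below $\ell$.

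Deleting a vertex cover of this bipartite graph leaves a pair at distance at least $\ell$. Hence every vertex cover has weight at least $m$. By the max-flow min-cut theorem, there are nonnegative edge weights of total $m$ whose sum at each cell is at most the weight of that cell. Spread each edge weight according to the product of the normalized restrictions of $\gamma$ to its two cells. ∎

The third part of the next result is the bound on midpoints described in the introduction.

**Theorem 5.** *Let $A$ be a pair, and let $\ell,\eta>0$.*

*(a) If $\operatorname{dist}(A)\ge\ell$, then $1_{A_+}\star1_{A_-}\le e^{-\ell^2/(4\sigma^2)}$ everywhere. Hence $\omega(A)\le e^{-\ell^2/(4\sigma^2)}$.*

*(b) $\operatorname{cut}_\ell(A)\le\sqrt{\omega(A)}\,e^{\ell^2/(8\sigma^2)}$.*

*(c) If $\omega(A)>0$, there is $A'\subseteq A$ with $\gamma(A\setminus A')\le\eta$ and $1_{A'_+}\star1_{A'_-}\le4\omega(A)/\eta^2$ everywhere.*

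**Proof.** (a) We may assume that $A_+$ is nonempty. Let $h$ be the distance to $A_+$, and fix $u$. The function $v\mapsto h(cu-sv)-h(cu+sv)$ is $2s$-Lipschitz and odd, so its Gaussian mean is zero. It is at least $\ell$ whenever $cu+sv\in A_+$ and $cu-sv\in A_-$. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) bounds the probability of this event by $e^{-\ell^2/(8s^2)}=e^{-\ell^2/(4\sigma^2)}$.

(b) We may assume that $\operatorname{cut}_\ell(A)>0$. Take $m$, $\ell'$ and $\pi$ as in Lemma 4, and let $n_x$ be the density of $\rho x+\sigma G$ relative to $\gamma$. Since $N$ is self-adjoint,
$$N1_{A_+}=\int_{A_+}n_x\,d\gamma(x)\ge\int n_x\,d\pi(x,x').$$
Likewise, $N1_{A_-}\ge\int n_{x'}\,d\pi(x,x')$. Two applications of the Cauchy–Schwarz inequality and a Gaussian integral give
$$\sqrt{\omega(A)}\ge\int\sqrt{N1_{A_+}N1_{A_-}}\,d\gamma\ge\iint\sqrt{n_xn_{x'}}\,d\gamma\,d\pi=\int e^{-\rho^2|x-x'|^2/(8\sigma^2)}\,d\pi\ge m\,e^{-\ell'^2/(8\sigma^2)}.$$
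Now let $m\uparrow\operatorname{cut}_\ell(A)$ and $\ell'\downarrow\ell$.

(c) If $4\omega(A)/\eta^2\ge1$, take $A'=A$. Otherwise choose $\ell$ with $e^{-\ell^2/(4\sigma^2)}=4\omega(A)/\eta^2$. By (b), $\operatorname{cut}_\ell(A)\le\eta/2$. Hence some $A'\subseteq A$ has $\gamma(A\setminus A')\le\eta$ and $\operatorname{dist}(A')\ge\ell$, and (a) applies to it. ∎

Classifiers and pairs correspond to each other in both directions:

- Given $f$, let $A_y$ be the set of points $x$ such that $f=y$ on the closed $r$-ball around $x$. These sets are universally measurable, and we replace them by Borel subsets of the same Gaussian measure. Then $\operatorname{dist}(A)\ge2r$ and $\operatorname{err}(A)=R_r(f)$.
- If $\operatorname{dist}(A)>2r$, then predicting $+1$ exactly at the points within distance $r$ of $A_+$ has adversarial risk at most $\operatorname{err}(A)$.

We use this correspondence to show that the optimal risk depends on the radius in a dimension-free way.

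**Lemma 6.** *Under (1), $R^*_{r+\delta}\le R_r^*+6B\delta/r$ for all $r,\delta>0$.*

**Proof.** We show that $\operatorname{dist}(A)\ge2r$ implies $\operatorname{cut}_{2r+2\delta}(A)\le6\delta/r$. The lemma then follows from (1) and the correspondence above, by applying this bound with $\delta'>\delta$ and letting $\delta'\downarrow\delta$.

Let $0<m<\operatorname{cut}_{2r+2\delta}(A)$, and take $\pi$ from Lemma 4 with $\ell'=2r+3\delta$. The marginals of $\pi/m$ are at most $\gamma/m$. Let $(X_0,X_1)$ be their optimal coupling for the quadratic cost, and put $X_\tau\doteq(1-\tau)X_0+\tau X_1$.

By McCann (1997), $X_\tau$ has a Lebesgue density $\nu_\tau$. His change-of-variables formula and the log-concavity of the determinant give
$$\nu_\tau(X_\tau)\le\nu_0(X_0)^{1-\tau}\nu_1(X_1)^\tau\quad\text{almost surely}.$$
Since the Gaussian density is log-concave, the law of $X_\tau$ is also at most $\gamma/m$.

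We have $|X_1-X_0|\ge2r$ almost surely, and $\mathbb E|X_1-X_0|\le2r+3\delta$ by optimality. By Markov's inequality, $|X_1-X_0|\le\bar\ell\doteq2r+6\delta$ with probability at least $1/2$. On this event, the distance $h$ to $A_+$ satisfies
$$\tau\bar\ell-6\delta=2r-(1-\tau)\bar\ell\le h(X_\tau)\le\tau\bar\ell.$$
Therefore $m/2\le\gamma\{\tau\bar\ell-6\delta\le h\le\tau\bar\ell\}$. Integrating over $\tau\in[0,1]$ gives $m/2\le6\delta/\bar\ell\le3\delta/r$. ∎

### 3.2 Properties of the Subroutines

Until Section 3.3.3, $P$, $\operatorname{err}$ and all risks refer to the distribution after the replacement in Step 1 of MPF. Let $p_y$ be the density of $P\{X\in\cdot\,,Y=y\}$ relative to $\gamma$. Then
$$\epsilon\le p_y\le B. \tag{5}$$

We first identify what the polynomial $q$ of LOAD estimates. Put
$$F_*\doteq1_{A_y}\star(p_{-y}1_{A_{-y}}).$$
The reference variables $Z$ and $X'$ are exchangeable. So, on the event $Y=-y$, the variables generated in LOAD have the law (4) weighted by $p_{-y}(X')$. Integrating over $V$ gives
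$$\mathbb Eq_\alpha=\mathbb E\big[(1_EF_*)(U)H_\alpha(Z)\big]=\int T_\lambda(1_EF_*)\,H_\alpha\,d\gamma .$$
Each summand of $q_\alpha$ has second moment at most $B$. Hence $q$ estimates the degree-$k$ Hermite truncation of $T_\lambda(1_EF_*)$, with mean squared $L^2(\gamma)$ error at most $B/M$.

Every other estimate averages $M$ independent unbiased terms in $[0,B]$. Conditionally on the past, its mean squared error is at most $B^2/M$. For functions this holds in $L^2(\gamma)$ by Fubini's theorem.

TRIM performs at most $Q$ rounds, because $S$ starts at no more than $1$ and halves in each round that does not return. So the number of estimates made by MPF has a deterministic bound $n_{\rm est}=\mathrm{poly}(b)$. Set
$$M\doteq\lceil2n_{\rm est}B^2/(\epsilon\zeta^2)\rceil.$$
Let $\mathcal E$ be the event that every estimate is within $\zeta$ of its target, in absolute value or in $L^2(\gamma)$. Markov's inequality and a union bound give $\mathbb P(\mathcal E)\ge1-\epsilon/2$. Each target is defined from the programs actually stored at that moment, so no error has to be tracked through the nesting.

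**Lemma 7.** *On $\mathcal E$, TRIM increases the error of its input by at most $4\epsilon$. A light output satisfies $\omega(A)\le3\kappa$. A regular output $(A,S)$ satisfies*
$$S\ge\kappa,\qquad S/2\le\omega(A)\le2S,\qquad\|1_{A_y}N^21_{A_{-y}}\|_2\le3DS\quad\text{for both }y. \tag{6}$$

**Proof.** Note that $\zeta\le\kappa/2$. At the start of a round, $\varphi_y\ge0$ and
$$\int_{A_y}\varphi_y\,d\gamma\le\omega(A)+\zeta\le S+2\zeta\le2S.$$
By Markov's inequality, the round removes Gaussian measure at most $2/D$ from $A_y$. The total increase in error is at most $4BQ/D=4\epsilon$.

A light output has $\omega(A)\le2\kappa+\zeta$. For a regular output, $S'\ge S/2>\kappa$ and $|\omega(A)-S'|\le\zeta\le S'/2$. This gives the first two claims of (6) for the returned value $S'$.

Finally, shrinking $A_{-y}$ can only decrease $N^21_{A_{-y}}$, and $\varphi_y\le DS$ on the new $A_y$. The norm in (6) is therefore at most $DS+\zeta\le3DS'$. ∎

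**Lemma 8.** *Let $(A,S)$ satisfy (6), and define $L_y\doteq1_{A_y}N^2(p_{-y}1_{A_{-y}})/S$. On $\mathcal E$, the output of LOAD satisfies $0\le\hat L_y\le\Lambda$ and $\|\hat L_y-L_y\|_1\le\xi$.*

**Proof.** The range of $\hat L_y$ is clear from its definition. Put
$$F\doteq1_{A_+}\star1_{A_-},\qquad a\doteq N1_{A_y},\qquad v\doteq N(p_{-y}1_{A_{-y}}).$$
Then $0\le F_*\le BF$ and $0\le v\le B$. By Lemma 3, $av=T_\lambda F_*$.

*Few midpoints lie outside $E$.* Take $A'$ from Theorem 5(c), so that $F'\doteq1_{A'_+}\star1_{A'_-}\le8S/\eta^2$. By (6) and the Cauchy–Schwarz inequality,
$$\int(F-F')\,d\gamma=\omega(A)-\omega(A')\le\sum_{z=\pm1}\int_{A_z\setminus A'_z}N^21_{A_{-z}}\,d\gamma\le6DS\sqrt\eta .$$
Markov's inequality gives $\gamma(E^c)\le\eta^3(2S+\zeta)/S\le3\eta^3$. Since $F'\le F$, it follows that
$$\int_{E^c}F\,d\gamma\le6DS\sqrt\eta+24S\eta\le30DS\sqrt\eta=\frac{S\xi}{4B}.$$
Consequently, $\|av-T_\lambda(1_EF_*)\|_1\le S\xi/4$.

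*The remaining part has low degree.* The definition of $E$ gives
$$\|1_EF_*\|_2\le B(S/\eta^3+\zeta)\le2BS/\eta^3.$$
By (2), $\lambda^k\le e^{-k\sigma^2/4}\le\xi\eta^3/(8B)$. So truncating $T_\lambda(1_EF_*)$ at degree $k$ changes it by at most $S\xi/4$ in $L^2(\gamma)$. Since $q$ is within $\zeta$ of that truncation,
$$\|q-av\|_1\le S\xi/2+\zeta. \tag{7}$$

*Division does not amplify the error.* Because $v\in[0,B]$, clipping gives $\hat a|\hat v-v|\le|q-\hat av|$ everywhere. Exchanging $a$ and $\hat a$ on the two sides costs at most $B\zeta$ each, so
$$\|a(\hat v-v)\|_1\le\|q-av\|_1+2B\zeta.$$
Self-adjointness gives $\int_{A_y}N|\hat v-v|\,d\gamma=\|a(\hat v-v)\|_1$. Together with (7), this yields
$$\|1_{A_y}(\varphi-Nv)\|_1\le\zeta+\|a(\hat v-v)\|_1\le S\xi/2+4B\zeta\le3S\xi/4 .$$
Thus $1_{A_y}\varphi/S$ is within $3\xi/4$ of $L_y=1_{A_y}Nv/S$ in $L^1(\gamma)$.

By (6), $\|L_y\|_2\le3BD$. Truncation at $\Lambda$ adds at most $\|(L_y-\Lambda)_+\|_1\le\|L_y\|_2^2/\Lambda\le\xi/4$ to the error. ∎

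### 3.3 Proof of the Near-optimal Guarantee of MPF

We show that MPF records a light pair of small error, and that the final vote turns such a pair into a robust classifier. We then count examples and operations.

#### 3.3.1 Finding a Light Pair

**Lemma 9.** *On $\mathcal E$, the pair selected in Step 3 of MPF satisfies $\omega(A)\le3\kappa$ and $\operatorname{err}(A)\le R^*_{r+\delta}+9\epsilon$.*

**Proof.** Choose a pair $A^*$ with $\operatorname{dist}(A^*)\ge2(r+\delta)$ and $\operatorname{err}(A^*)\le R^*_{r+\delta}+\epsilon$. By Theorem 5(a),
$$\omega(A^*)\le e^{-t^2(1+\delta/r)^2}\le e^{-t^2}b^{-32}.$$
We have $B^4/\epsilon^5\le b^5$, $t^2\le16b^2$ and $128e^8\le2^{19}\le b^{19}$. Therefore
$$\frac{B^2\omega(A^*)}{\kappa}\le\frac{e^8B^4t^2}{\epsilon^2b^{32}}\le\frac{\epsilon^3}8. \tag{8}$$

Define $u_y^*\doteq1-1_{A_y^*}$ and the inner product $\langle u,u'\rangle_P\doteq\sum_y\int u_yu'_y\,p_y\,d\gamma$. Then $\langle1,u^*\rangle_P=\operatorname{err}(A^*)$. Call an iteration *successful* if all its calls to TRIM return light pairs and $\langle1,u\rangle_P\le\operatorname{err}(A^*)+\epsilon$. We claim that every other iteration satisfies
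$$\langle\Delta,u^*-u\rangle_P\ge\epsilon^3/4. \tag{9}$$

If all the returned pairs are light, then $\Delta=-1$ and the left side exceeds $\epsilon$. Otherwise, let $(A,S)$ be the chosen regular output. Let $\pi$ be the law of the reference variables $(X,X')$, weighted by
$$S^{-1}\,(p_+1_{A_+})(X)\,(p_-1_{A_-})(X').$$
Its marginals have densities $p_+L_+$ and $p_-L_-$ relative to $\gamma$. Its mass is at least $\epsilon^2/2$ by (5) and (6), while $\pi(A_+^*\times A_-^*)\le\epsilon^3/8$ by (8).

Since $A\subseteq A^j$ for some $j$, we have $u_+(x)+u_-(x')<1-\epsilon$ on $A_+\times A_-$. Also, $u_+^*(x)+u_-^*(x')\ge1$ outside $A_+^*\times A_-^*$. Hence
$$\langle L,u^*-u\rangle_P=\int\big(u_+^*(x)+u_-^*(x')-u_+(x)-u_-(x')\big)\,d\pi\ge\frac{\epsilon^3}2-\frac{\epsilon^3}8.$$
By Lemma 8, replacing $L$ by $\Delta=\hat L$ costs at most $2B\xi=\epsilon^3/8$. This proves (9).

In both cases $\|\Delta\|_P\le\Lambda$, and clipping does not increase the distance to $u^*$. By (9), an unsuccessful iteration decreases $\|u-u^*\|_P^2$ by at least
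$$2\cdot\frac{\epsilon^3}{4\Lambda^2}\cdot\frac{\epsilon^3}4-\Big(\frac{\epsilon^3}{4\Lambda^2}\Big)^2\Lambda^2=\frac{\epsilon^6}{16\Lambda^2}.$$
The initial value is at most $1$, so some iteration is successful.

Consider such an iteration. A point $x$ lies outside $A_+^j$ for at most $u_+(x)/\epsilon$ indices $j$, and outside $A_-^j$ for at most $u_-(x)/\epsilon+2$ indices. Averaging over $j$ gives
$$\min_j\operatorname{err}(A^j)\le\langle1,u\rangle_P+2\epsilon\le R^*_{r+\delta}+4\epsilon.$$
By Lemma 7, some recorded pair has error at most $R^*_{r+\delta}+8\epsilon$, and every recorded pair has overlap at most $3\kappa$. Selecting by estimated error adds at most $2\zeta\le\epsilon$. ∎

#### 3.3.2 Certifying the Final Vote

Let $K_g\ge d$ bound the number of operations needed to evaluate $g$. Set $M'\doteq\lceil CdK_gt^2/\epsilon^2\rceil$ for a sufficiently large absolute constant $C$.

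**Lemma 10.** *Conditionally on $\mathcal E$, with probability at least $1-\epsilon/2$, the selected pair $A$ and the output $\hat f$ satisfy $R_r(\hat f)\le\operatorname{err}(A)+3\epsilon$.*

**Proof.** Write $a_y\doteq N1_{A_y}$. Let $e_y\doteq N1_{\{g\ne y\}}$ be the probability that a single vote differs from $y$. Wherever $g$ picks the label with the smaller $a_y$, we have $|a_+-a_-|\le\sum_y|\hat a_y-a_y|$. By self-adjointness and $\min\{a_+,a_-\}\le\sqrt{a_+a_-}$,
$$\sum_y\int_{A_y}e_y\,d\gamma=\sum_y\int_{\{g\ne y\}}a_y\,d\gamma\le\int\min\{a_+,a_-\}\,d\gamma+2\zeta\le\sqrt{\omega(A)}+2\zeta\le3\sqrt\kappa .$$
Markov's inequality and (5) give
$$P\{X\in A_Y,\ e_Y(X)>\theta\}\le3B\sqrt\kappa/\theta=3\epsilon. \tag{10}$$

Suppose that $e_y(x)\le\theta$ and $|x'-x|\le r$. The Gaussian Neyman–Pearson bound (Cohen et al., 2019) states that
$$e_y(x')\le\Phi\big(\Phi^{-1}(e_y(x))+\rho|x'-x|/\sigma\big).$$
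Since $t>3$, we have $\theta\le\Phi'(t+2/t)/t\le\Phi(-t-1/t)$. As $r/\sigma=t$, it follows that
$$e_y(x')\le\Phi(-1/t)\le\frac12-\frac1{3t}. \tag{11}$$

It remains to pass to the stored votes, uniformly over all inputs. A class of sets with $d$ real parameters, whose membership test takes $K$ arithmetic operations and comparisons, has VC dimension $O(dK)$ (Goldberg and Jerrum, 1995). So the sets $\{z:g(\rho x+\sigma z)=1\}$, $x\in\mathbb R^d$, have VC dimension $O(dK_g)$.

The expected uniform deviation of their empirical frequencies is then $O(\sqrt{dK_g/M'})\le\epsilon/(8t)$ (Boucheron et al., 2013, Chapter 13). With probability at least $1-\epsilon/2$, the deviation is at most $1/(4t)$. In that case (11) gives $\hat f=y$ on the entire $r$-ball around every $x$ with $e_y(x)\le\theta$. The claim follows from (10). ∎

#### 3.3.3 Counting Examples and Operations

**Proof of Theorem 1.** By Lemmas 9 and 10, $R_r(\hat f)\le R^*_{r+\delta}+12\epsilon$ holds for the modified distribution with probability at least $1-\epsilon$. The modification changes every risk by at most $2\epsilon$, which proves the first inequality of (3). The second is Lemma 6.

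From (2), $\ln M=O(t^2)$ and $\ln b\le t^2\le\sigma^{-2}\le k$. Hence $M\le2^{O(k)}$, and also $M\le\exp(\mathrm{poly}(b))$. The number of examples is at most
$$n_{\rm est}\,M\binom{d+k}{k}=d^{O(k)}.$$

Let $K_i$ be the largest evaluation cost among the programs built up to the $i$-th estimate. A stored average calls earlier programs $O(M)$ times. The polynomial $q$ calls none, since its coefficients are stored numbers, and it costs $d^{O(k)}$ to evaluate. Between consecutive estimates, only a bounded number of programs are combined. Therefore
$$K_{i+1}\le O(M)(K_i+d)+d^{O(k)}.$$
The factor $O(M)$ does not depend on $d$, so every program, including $g$, has cost at most
$$(O(M))^{n_{\rm est}}\,d^{O(k)}=\exp(\mathrm{poly}(b))\,d^{O(k)}.$$
Training evaluates such programs $d^{O(k)}$ times, and $\hat f$ evaluates $g$ at $M'$ points. Both costs are at most $\exp(\mathrm{poly}(b))\,d^{O(k)}$. The inequality $xy\le x^2+y^2$ gives the additive form in the theorem. ∎

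## 4 A Lower Bound on the Sample Size

We build about $1/r$ parallel class boundaries and displace them by a small random sign pattern. A classifier that knows the pattern can follow a smoothed version of it at a quadratic cost in robustness. A learner with few examples cannot tell the pattern from independent noise. Smoothed random polynomials were used by Bizeul and Klartag (2025) to bound the entropy of Lipschitz functions from below.

**Proof of Theorem 2.** The notation of this proof is local, and all implicit constants are absolute. Write $x=(x_1,\bar x)\in\mathbb R\times\mathbb R^{d-1}$, and note that $d\ge5$. We use an integer $m\ge1$ and an amplitude $a\in(0,r]$ with $a^2m\le1/16$, both chosen at the end.

*The sign pattern.* Let $\Gamma(\bar x)$ be the inner product of $(\bar x/|\bar x|)^{\otimes m}$ with a tensor of independent standard Gaussian entries. Then $\Gamma$ is a centered Gaussian field with covariance $\cos^m(\bar x,\bar x')$, where $\cos$ denotes the cosine of the angle between two vectors.

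Put $\chi\doteq\operatorname{sign}\Gamma$ and $\tilde\chi\doteq T_\varrho\chi$, where $\varrho^2/(1-\varrho^2)=32m$. Then $|\tilde\chi|\le1$, and differentiating the Gaussian kernel shows that $\tilde\chi$ is $\sqrt{32m}$-Lipschitz.

Let $\bar X$ and $\bar X'=\varrho\bar X+\sqrt{1-\varrho^2}\,G$ be standard Gaussian. Applying $\big|z/|z|-z'/|z'|\big|\le2|z-z'|/|z|$ to $z=\varrho\bar X$ and $z'=\bar X'$ gives
$$\mathbb E[1-\cos(\bar X,\bar X')]\le\frac2{32m}\cdot\frac{d-1}{d-3}\le\frac1{8m}.$$
Two standard normal variables with correlation $z$ differ in sign with probability $\arccos(z)/\pi\le\sqrt{(1-z)/2}$. Using $1-z^m\le m(1-z)$ and Jensen's inequality, we obtain
$$\mathbb E|\chi(\bar X)-\tilde\chi(\bar X)|=2\,\mathbb P\{\chi(\bar X)\ne\chi(\bar X')\}\le1/2, \tag{12}$$
where the expectation includes $\Gamma$.

*The distributions.* Let $J\doteq\lfloor1/(8r)\rfloor$ and $z_j\doteq(8j-4)r$ for $j=1,\dots,J$. Define $h(x_1)\doteq(-1)^j(x_1-z_j)$ on the cell $|x_1-z_j|\le4r$, and extend $h$ continuously by constants outside the cells. Then $h$ is $1$-Lipschitz.

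On $(-4r,4r)$, the variable $W\doteq h(X_1)$ has density $w=\sum_jw_j$, where $w_j(z)\doteq\Phi'(z_j+(-1)^jz)$. Each $w_j$ is $1$-Lipschitz and varies by a factor less than $2$. Hence $w_0\doteq w(0)=\Theta(1/r)$, and $w=w_0+O(1)$ on this interval.

Let $\psi$ equal $0$ on $(-\infty,-r)$, $1/2$ on $[-r,r]$, and $1$ on $(r,\infty)$. Define $P_\Gamma$ by $X\sim\gamma$ and
$$P_\Gamma\{Y=1\mid X\}=\psi\big(W-a\chi(\bar X)\big).$$
Define $P_0$ in the same way, with a fresh uniform sign in place of $\chi(\bar X)$. Under $P_0$, the conditional probability of $Y=1$ is $\bar\psi(W)$, where $\bar\psi(z)\doteq(\psi(z-a)+\psi(z+a))/2$. This function equals $1/4$ within distance $a$ of $-r$, equals $3/4$ within distance $a$ of $r$, and agrees with $\psi$ elsewhere.

*The optimal risk under $P_\Gamma$.* The function $h(x_1)-a\tilde\chi(\bar x)$ has Lipschitz constant at most $\sqrt{1+32a^2m}\le1+16a^2m$. Its sign therefore suffers an adversarial error only in one of three cases.

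1. $|W-a\tilde\chi|\le r$. This has probability at most $\mathbb P\{|W|\le r\}+O(a)$, because $w=w_0+O(1)$.
2. $r<|W-a\tilde\chi|\le r+16ra^2m$. This has probability $O(a^2m)$.
3. $Y(W-a\tilde\chi)<-r$. Since $a\le r$, this requires $|W-a\chi|\le r<|W-a\tilde\chi|$. That confines $W$ to an interval of length $a|\chi-\tilde\chi|$ on which $Y$ is uniform.

By (12), the third case has expected probability at most $aw_0/4+O(a)$. Hence
$$\mathbb E_\Gamma R_r^*(P_\Gamma)\le\mathbb P\{|W|\le r\}+aw_0/4+O(a+a^2m). \tag{13}$$

*The optimal risk under $P_0$.* Fix a classifier, a value of $\bar x$ and a cell. Consider the point of the cell with $h=z\in(-3r,3r)$. If it is classified as $-1$, the adversary defeats the positive examples at $h=z+r$. Otherwise it defeats the negative examples at $h=z-r$. Therefore
$$R_r^*(P_0)\ge\sum_j\int_{-3r}^{3r}\min\big\{(\bar\psi w_j)(z+r),\ ((1-\bar\psi)w_j)(z-r)\big\}\,dz .$$

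For $z<-a$, we have $\bar\psi(z+r)\le1/2$ and $\bar\psi(z-r)=0$, so the first term is the smaller one. Symmetrically, the second is smaller for $z>a$. These two ranges contribute $\mathbb P\{|W|\le r-a\}+aw_0-O(a)$.

For $|z|<a$, both label probabilities equal $3/4$, and the contribution is $3aw_0/2-O(a)$. Since $\mathbb P\{|W|\le r-a\}\ge\mathbb P\{|W|\le r\}-2aw_0-O(a)$, we get
$$R_r^*(P_0)\ge\mathbb P\{|W|\le r\}+aw_0/2-O(a). \tag{14}$$

*Few examples do not reveal the pattern.* Condition on the $n$ training inputs and one test input. The values of $\Gamma$ at these points are Gaussian with covariance $\Sigma_{ij}=\cos^m(\bar X_i,\bar X_j)$. Their total variation distance from independent standard normals is at most $2\|\Sigma-I\|_F$. This follows from Pinsker's inequality if $\|\Sigma-I\|_F\le1/2$, and it is trivial otherwise. For $i\ne j$,
$$\mathbb E\Sigma_{ij}^2=\frac{1\cdot3\cdots(2m-1)}{(d-1)(d+1)\cdots(d+2m-3)}\le\Big(\frac m{d-1}\Big)^m .$$
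So the law of the $n+1$ labeled examples, averaged over $\Gamma$, is within total variation distance
$$\beta\doteq2(n+1)\big(m/(d-1)\big)^{m/2}$$
of their law under $P_0$. The learner's expected risk, averaged over $\Gamma$, is thus at least $R_r^*(P_0)-\beta$.

*Choosing the parameters.* By (13) and (14), for small enough $r$ the learner's average excess risk is at least
$$c_1a/r-C_1a^2m-\beta,$$
with absolute constants $c_1,C_1>0$. Take $a\doteq3r\epsilon/c_1$ and $m\doteq\lfloor c_2/(r^2\epsilon)\rfloor$, where $c_2\doteq\min\{1/2,\ c_1^2/(9C_1)\}$. If $c_0$ is small enough, then $a\le r$, $a^2m\le1/16$ and $m\ge2/\epsilon$.

The average excess risk is now at least $2\epsilon-\beta$, so the learner's guarantee forces $\beta\ge\epsilon$. Since $d-1\ge m^2$,
$$n+1\ge\frac1m\Big(\frac{d-1}m\Big)^{m/2}\ge(d-1)^{m/4-1/2}.$$
Decreasing $c_0$ once more proves the theorem. ∎

## 5 Conclusions

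Under Gaussian inputs and arbitrary labels, the adversarial Bayes risk can be reached within $\epsilon$ in time $d^{\tilde O(1/(r^2\epsilon))}$, apart from a dimension-free term. Up to logarithmic factors, this exponent is already forced by the number of examples. The saving over a quadratic exponent comes from fitting polynomials to adaptively chosen midpoint densities, which low degree approximates with small relative error.

It remains open whether the factor $\ln^2(1/\epsilon)$ in the exponent and the additive term $\exp(\mathrm{poly}(1/\epsilon))$ can be removed. Our proof also relies on a bipartite conflict structure and on a Gaussian product identity, so it does not cover more than two classes or general log-concave inputs.
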